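\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage,parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\thetabm{{\bm{\theta}}}
\def\phibm{{\bm{\phi}}}
\def\phihat{{\widehat{\bm{\phi}}}}
\def\gbm{{\bm{g}}}
\def\mbm{{\bm{m}}}
\def\vbm{{\bm{v}}}

\title{A Short Proof of the Training Guarantee for SGD-Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep unfolding networks are cheaper to train when each data-consistency layer sees only a random minibatch of the measurements. Liu \emph{et al.} proved that the resulting method, SGD-Net, reaches an approximately stationary point of the loss of the full-batch network. We give a shorter proof of their theorem, with the same assumptions and constants. All the error made in one iteration is collected in a single squared norm, which is then bounded by orthogonality and convexity. The proof has two displayed formulas and imports no lemma from optimization. It extends to all step-sizes below $2/L_\theta$, and a scalar example shows that none of the three constants in the theorem can be lowered.
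\end{abstract}

\section{Introduction}

Many methods in computational imaging reconstruct an image by alternating between a learned prior and a step that enforces agreement with the measurements. \emph{Deep unfolding} treats a fixed number of these alternations as one network and trains it end-to-end. When the measurements are numerous, the data-consistency steps become expensive. Liu, Sun, Gan, Xu, Wohlberg, and Kamilov~\cite{Liu2021} introduced \emph{SGD-Net} to reduce this cost by evaluating each such step on a minibatch of $B$ measurements. Their main theorem bounds the squared gradient of the full-batch loss along the training trajectory, and shows that minibatching adds an error of order $1/B$.

Mathematically, this is a statement about \emph{stochastic gradient descent (SGD)} with biased gradients. The simplest earlier argument known to us is the one shared by~\cite{Liu2021} and the prior work of Ajalloeian and Stich~\cite{Ajalloeian2020}. It starts from the quadratic upper bound for smooth functions, treats the linear and quadratic terms separately, and then adjusts a coefficient so that the two can be recombined.

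This paper shows that the terms need never be separated. One differentiation bounds the effect of an iteration by a single squared norm, and all three weights in the one-step estimate come from writing the vector inside that norm as a convex combination plus noise. The earlier argument is already short, so the saving is modest in absolute terms: five operations, one of them an imported lemma, become three that are carried out in full. Our contribution is this proof. The theorem is that of~\cite{Liu2021}, and the elementary ingredients have precedents, which are credited in Section~\ref{Sec:Related}.

\section{Background}

\subsection{Training with stochastic data-consistency layers}

We follow the setting of~\cite{Liu2021}. A network has learnable parameters $\thetabm\in\mathbb{R}^d$ and physical parameters $\phibm$, which describe its data-consistency layers. Its loss on $M$ training samples is
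\[
F(\thetabm;\phibm)=\frac1M\sum_{j=1}^M F_j(\thetabm;\phibm).
\]
Gradients are taken in $\thetabm$, and norms are Euclidean. Training starts from a fixed $\thetabm^0$ and uses deterministic step-sizes $\eta_k$. Iteration $k$ draws a minibatch approximation $\phihat^k$ of $\phibm$, draws an index $j_k$ independently of $(\thetabm^k,\phihat^k)$, and sets
\begin{equation}
\label{Eq:SGD}
\thetabm^{k+1}=\thetabm^k-\eta_k\nabla F_{j_k}(\thetabm^k;\phihat^k).
\end{equation}
Because $\nabla F$ is generally nonlinear in $\phibm$, this direction can be a biased estimate of $\nabla F(\thetabm^k;\phibm)$ even when $\phihat^k$ is unbiased.

\subsection{Gradient methods with errors}
\label{Sec:Related}

The standard nonconvex analysis of unbiased SGD is due to Ghadimi and Lan~\cite{Ghadimi2013}. For bounded bias, Ajalloeian and Stich~\cite[Sec.~4.1]{Ajalloeian2020} obtained a one-step estimate with the same constants as in~\cite{Liu2021}. A version with varying step-sizes and bias levels appears in~\cite[Thm.~3.1]{LiuTajbakhsh2023}, and weaker moment conditions are studied in~\cite{Demidovich2023}. The error floor caused by bias cannot be removed~\cite{Ajalloeian2020}, and oracle lower bounds are given in~\cite{Shyam2026}. In imaging, a guarantee of the same type has been proved for deep equilibrium models~\cite{Liu2022}.

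Two known ideas enter our proof. The first is that, for the particular step-size $1/L_\theta$, the progress of an inexact gradient step is bounded by a difference of two squares. This appears in Friedlander and Schmidt~\cite[Eq.~(2.3)]{Friedlander2012}, who derive it from the quadratic upper bound~\cite[Lemma~1.2.3]{Nesterov2004}, to which it is equivalent. We prove it directly by the classical device of differentiating the remainder. The second is to split an error into a convex combination and centered noise, as is customary in the analysis of moving-average estimators (see, e.g.,~\cite{Wang2017}). We combine the two by letting the normalized step-size play the role of the averaging weight. We are not aware of an earlier proof of the biased SGD bound along these lines.

\section{Proposed Approach}

Write $L=L_\theta$ for the Lipschitz constant of the gradient of $f=F(\,\cdot\,;\phibm)$. For a fixed iteration $k$, put
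\begin{equation}
\label{Eq:Notation}
\alpha=L\eta_k,\qquad
\gbm=\nabla f(\thetabm^k),\qquad
\mbm=\nabla F(\thetabm^k;\phihat^k),\qquad
\vbm=\nabla F_{j_k}(\thetabm^k;\phihat^k).
\end{equation}
A step of size $\eta_k$ along $\vbm$ is also a step of size $1/L$ along $\alpha\vbm$. We therefore regard a short step as one more kind of gradient error, and study
\[
\gbm-\alpha\vbm
=\underbrace{(1-\alpha)\,\gbm}_{\text{short step}}
+\underbrace{\alpha\,(\gbm-\mbm)}_{\text{minibatch}}
+\underbrace{\alpha\,(\mbm-\vbm)}_{\text{training sample}}.
\]
The last term is orthogonal in mean square to the others, so it contributes with weight $\alpha^2$. When $\eta_k\leq 1/L$, the first two form a convex combination, so they contribute with weights $1-\alpha$ and $\alpha$. This explains the step-size condition. It also explains why the minibatch error is multiplied by $\eta_k$ and the sampling error by $\eta_k^2$.

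Table~\ref{Tab:Compare} compares the two arguments. The quantities $\langle\gbm,\mbm\rangle$ and $\|\mbm\|^2$, which the earlier proof introduces and then has to cancel, do not arise in ours.

\begin{table}[h]
\centering
\caption{Operations needed to reach the one-step estimate. Both proofs then sum it over $k$.}
\label{Tab:Compare}
\medskip
\begin{tabular}{ll}
\toprule
Earlier argument~\cite{Liu2021,Ajalloeian2020} & Appendix~\ref{App:Main}\\
\midrule
1. Import the quadratic upper bound & 1. Check the sign of a derivative\\
\midrule
2. Take the mean of its linear term & 2. Use orthogonality\\
3. Split the second moment in its quadratic term & \\
\midrule
4. Relax $L\eta_k^2$ to $\eta_k$ on $\|\mbm\|^2$, but not on the noise & 3. Use convexity\\
5. Expand $\|\gbm-\mbm\|^2$ to cancel $\langle\gbm,\mbm\rangle$ and $\|\mbm\|^2$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}

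We work under the three hypotheses of~\cite{Liu2021}, beginning with the regularity of the loss.

\begin{assumption}
\label{As:Smooth}
The loss $F(\,\cdot\,;\phibm)$ attains its minimum at some $\thetabm^\ast$. There are $L_\theta,L_\phi>0$ such that, for all values of the arguments,
\[
\|\nabla F(\thetabm_1;\phibm_1)-\nabla F(\thetabm_2;\phibm_2)\|
\leq L_\theta\|\thetabm_1-\thetabm_2\|+L_\phi\|\phibm_1-\phibm_2\|.
\]
\end{assumption}

The loss may be nonconvex, since the only convexity we use is that of the squared norm. The next hypothesis measures the accuracy of the minibatch layers.

\begin{assumption}
\label{As:Physical}
There is $\sigma>0$ such that, with minibatch size $B\geq1$ and for every $k\geq0$,
\[
\E[\phihat^k]=\phibm,\qquad \E\|\phihat^k-\phibm\|^2\leq\sigma^2/B.
\]
\end{assumption}

Only the second of these conditions is needed. The last hypothesis concerns the choice of the training sample.

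\begin{assumption}
\label{As:Sample}
For every fixed pair $(\thetabm,\phibm')$, averaging over the random index $j$ gives
\[
\E[\nabla F_j(\thetabm;\phibm')]=\nabla F(\thetabm;\phibm'),\qquad
\E\|\nabla F_j(\thetabm;\phibm')-\nabla F(\thetabm;\phibm')\|^2\leq\epsilon^2.
\]
\end{assumption}

Let $\Delta=F(\thetabm^0;\phibm)-F(\thetabm^\ast;\phibm)$ be the initial gap.

\begin{theorem}[Liu \emph{et al.}~\cite{Liu2021}]
\label{Thm:Main}
Suppose that Assumptions~\ref{As:Smooth}--\ref{As:Sample} hold and that $0<\eta_k\leq1/L_\theta$. For every $K\geq1$, the iteration~\eqref{Eq:SGD} obeys
\[
\sum_{k=0}^{K-1}\eta_k\,\E\|\nabla F(\thetabm^k;\phibm)\|^2
\leq 2\Delta+\frac{L_\phi^2\sigma^2}{B}\sum_{k=0}^{K-1}\eta_k
+L_\theta\epsilon^2\sum_{k=0}^{K-1}\eta_k^2 .
\]
\end{theorem}
\begin{proof}
The complete argument is in Appendix~\ref{App:Main}.
\end{proof}

The statement in~\cite{Liu2021} prints the range as $1\leq\eta_k\leq1/L_\theta$, while its proof uses the larger range given here. Taking $\eta_k=1/(L_\theta\sqrt K)$ and dividing by $\sum_k\eta_k=\sqrt K/L_\theta$ gives
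\[
\min_{0\leq k<K}\E\|\nabla F(\thetabm^k;\phibm)\|^2
\leq\frac{2L_\theta\Delta+\epsilon^2}{\sqrt K}+\frac{L_\phi^2\sigma^2}{B}.
\]
This is the rate reported in~\cite{Liu2021}, with the square on the norm restored.

Changing the weights of the convex combination doubles the admissible range of step-sizes. The final iterate can also be added to the left-hand side.

\begin{theorem}
\label{Thm:Long}
Suppose that Assumptions~\ref{As:Smooth}--\ref{As:Sample} hold and that $0<\eta_k<2/L_\theta$. Put $w_k=\min\{\eta_k,\,2/L_\theta-\eta_k\}$. For every $K\geq1$,
\[
\sum_{k=0}^{K-1}w_k\,\E\|\nabla F(\thetabm^k;\phibm)\|^2
+\frac{\E\|\nabla F(\thetabm^K;\phibm)\|^2}{L_\theta}
\leq 2\Delta+\frac{L_\phi^2\sigma^2}{B}\sum_{k=0}^{K-1}\frac{\eta_k^2}{w_k}
+L_\theta\epsilon^2\sum_{k=0}^{K-1}\eta_k^2 .
\]
\end{theorem}
\begin{proof}
Appendix~\ref{App:Long} gives the two changes that are needed.
\end{proof}

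When $\eta_k\leq1/L_\theta$ for all $k$, we have $w_k=\eta_k$, and the two theorems have the same right-hand side.

\section{Validation on a Scalar Model}

We test the constants on a model that can be solved exactly. Let both parameters be scalars, let $M=2$ with $j$ uniform, and set
\[
F_j(\theta;\phi')=\frac{1}{2L_\theta}\bigl(L_\theta\theta-L_\phi\phi'-(-1)^j\epsilon\bigr)^2.
\]
Take $\phi=0$, and let $\widehat\phi^k=\pm\sigma/\sqrt B$ with independent fair signs. Assumptions~\ref{As:Smooth}--\ref{As:Sample} hold, $\nabla F(\theta;0)=L_\theta\theta$, and $|\nabla F(\theta^0;0)|^2=2L_\theta\Delta$. With $\eta_k=1/L_\theta$, the update reads
\[
L_\theta\theta^{k+1}=L_\phi\widehat\phi^k+(-1)^{j_k}\epsilon .
\]
Hence $\E|\nabla F(\theta^k;0)|^2=S$ for all $k\geq1$, where $S=L_\phi^2\sigma^2/B+\epsilon^2$.

Both sides of Theorem~\ref{Thm:Long} therefore equal $2\Delta+KS/L_\theta$. The two sides of Theorem~\ref{Thm:Main} differ by $S/L_\theta$, which depends on neither $\theta^0$ nor $K$. Letting $|\theta^0|\to\infty$ shows that the first term of that bound cannot be multiplied by a constant smaller than one. Letting $K\to\infty$ shows the same for each of the other two terms.

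\section{Conclusion}

Once the step-size is absorbed into the gradient estimate, the training guarantee for SGD-Net reduces to one mean-square computation. Convexity accounts for the minibatch error, and orthogonality accounts for the sampling error. The computation preserves the sharp constants and adapts to every step-size below $2/L_\theta$.

\appendix

\section{Proof of Theorem~\ref{Thm:Main}}
\label{App:Main}

Fix $k$, use the notation~\eqref{Eq:Notation}, and put $\zeta^2=L_\phi^2\sigma^2/B$.

The function $t\mapsto 2Lf(\thetabm^k-t\vbm)-\|\gbm-Lt\vbm\|^2$ has derivative $2L\bigl(\langle\gbm-\nabla f(\thetabm^k-t\vbm),\vbm\rangle-Lt\|\vbm\|^2\bigr)$, which is nonpositive for $t\geq0$ because $\nabla f$ is $L$-Lipschitz. Comparing $t=\eta_k$ with $t=0$ gives
\begin{equation}
\label{Eq:Square}
\|\gbm\|^2+2L\bigl(f(\thetabm^{k+1})-f(\thetabm^k)\bigr)\leq\|\gbm-\alpha\vbm\|^2 .
\end{equation}

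The pair $(\thetabm^k,\phihat^k)$ determines $\gbm$ and $\mbm$. Given this pair, $\vbm-\mbm$ has mean zero and variance at most $\epsilon^2$ by Assumption~\ref{As:Sample}. Also $\E\|\gbm-\mbm\|^2\leq\zeta^2$ by Assumptions~\ref{As:Smooth} and~\ref{As:Physical}. Since $0<\alpha\leq1$, orthogonality and then convexity of $\|\cdot\|^2$ give\footnote{All expectations are finite. For SGD-Net this is automatic, since only finitely many draws are possible. In general, if $\thetabm^k$ is square-integrable, the assumptions show in turn that $\gbm$, $\mbm$, $\vbm$, and $\thetabm^{k+1}$ are too. Integrability of $f(\thetabm^k)$ then follows inductively from~\eqref{Eq:Square} and $f\geq f(\thetabm^\ast)$.}
\begin{equation}
\label{Eq:Convex}
\begin{aligned}
\E\|\gbm-\alpha\vbm\|^2
&=\E\|(1-\alpha)\gbm+\alpha(\gbm-\mbm)\|^2+\alpha^2\,\E\|\vbm-\mbm\|^2\\
&\leq(1-\alpha)\,\E\|\gbm\|^2+\alpha\zeta^2+\alpha^2\epsilon^2 .
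\end{aligned}
\end{equation}

Inserting~\eqref{Eq:Convex} into the expectation of~\eqref{Eq:Square} and dividing by $L$ yields $\eta_k\E\|\gbm\|^2\leq2\,\E[f(\thetabm^k)-f(\thetabm^{k+1})]+\eta_k\zeta^2+L\eta_k^2\epsilon^2$. Sum over $0\leq k<K$ and use $f(\thetabm^K)\geq f(\thetabm^\ast)$. \qed

\section{Proof of Theorem~\ref{Thm:Long}}
\label{App:Long}

Inequality~\eqref{Eq:Square} and the equality in~\eqref{Eq:Convex} hold for every $\alpha>0$. For $0<\alpha<2$, put $\beta=Lw_k=1-|1-\alpha|\in(0,1]$ and choose $s\in\{-1,1\}$ with $1-\alpha=s(1-\beta)$. Then
\[
(1-\alpha)\gbm+\alpha(\gbm-\mbm)=(1-\beta)(s\gbm)+\beta\cdot\frac{\alpha}{\beta}(\gbm-\mbm),
\]
so convexity gives $\E\|\gbm-\alpha\vbm\|^2\leq(1-\beta)\E\|\gbm\|^2+\alpha^2\zeta^2/\beta+\alpha^2\epsilon^2$. Together with~\eqref{Eq:Square}, this yields
\[
w_k\,\E\|\gbm\|^2\leq2\,\E[f(\thetabm^k)-f(\thetabm^{k+1})]+\frac{\eta_k^2}{w_k}\zeta^2+L\eta_k^2\epsilon^2 .
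\]
The derivation of~\eqref{Eq:Square} is valid at any point and in any direction. Applying it at $\thetabm^K$, with direction $\nabla f(\thetabm^K)$ and $t=1/L$, makes the right-hand side vanish. Since $f\geq f(\thetabm^\ast)$, it follows that
\[
\frac1L\,\E\|\nabla f(\thetabm^K)\|^2\leq2\,\E[f(\thetabm^K)-f(\thetabm^\ast)].
\]
Adding this to the one-step estimates for $0\leq k<K$ proves the theorem. \qed

\end{document}
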